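# The exact number of sensitivity directions for quadratically convergent SQP methods in optimal control of differential algebraic equations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The inexact SQP method of Houska and Diehl for differential algebraic equations of index one converges quadratically with $n=n_x+n_u+n_p$ sensitivity directions per shooting interval and iteration, regardless of the number of algebraic states. We determine how far this count can be reduced. We consider deterministic methods with unlimited memory that access the dynamics only through one simulation, one adjoint sweep, and $d$ second-order sensitivity directions per interval and iteration, all computed exactly. We require local quadratic convergence on all nondegenerate equality constrained problems with $C^3$ data. If the directions are fixed before the integration, then $n$ is optimal: with one direction fewer, the worst-case r-order is at most $\sqrt3$. If they may be chosen one after another, quadratic convergence is possible if and only if $n\le(\ell+1)d+2-2^\ell$, where $\ell=\lceil\log_2(d+2)\rceil$. For problems with 82 differential states and 2 controls, the worst-case count is thus exactly 19 instead of 84.

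KEY WORDS: optimal control; differential algebraic equations; inexact SQP methods; sensitivity generation; lower bounds

## 1. INTRODUCTION

Direct multiple shooting [1] turns an optimal control problem for a differential algebraic equation (DAE) into a nonlinear program whose constraints are evaluated by an integrator. When this program is solved by sequential quadratic programming (SQP), much of the work goes into derivatives of the integrator output. This work is commonly measured by the number of sensitivity directions per shooting interval.

Let $n=n_x+n_u+n_p$ be the number of differential states, controls, and parameters, and let $n_z$ be the number of algebraic states. A full-space SQP method for the relaxed DAE formulation of [2] needs $n+n_z$ directions. Leineweber's partially reduced method [3] needs $n+1$. Houska and Diehl [4] reached $n$, while keeping quadratic convergence, by designing a relaxation whose sensitivities vanish at the solution. They compare the last two counts in [4, Remark 4.3(vi)]. We ask where this sequence of improvements ends.

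The answer has two parts. Both concern nondegenerate problems with $C^3$ data and deterministic methods that use the integrator as a black box, as specified in Definition 2.1. First, the method of [4] is optimal among all methods that fix their directions before integrating. Second, if each direction may depend on the results for the previous ones, then $d$ directions suffice for quadratic convergence exactly when

$$n\le N(d):=(\ell+1)d+2-2^{\ell},\qquad \ell:=\lceil\log_2(d+2)\rceil. \tag{1}$$

The least possible number of directions is therefore $(1+o(1))\,n/\log_2 n$.

The closest earlier work concerns inexact Newton methods [5]. Deng and Wang [6] reuse an old Hessian factorization as a preconditioner for several Newton steps. Deng, Zhang, and Zhong [7] show that this improves an arithmetic efficiency measure by a factor growing at least like $\log_2 n$. The idea behind the logarithmic saving is theirs. Our method combines it with a cyclic renewal of derivative information, and it keeps its directions in general position as multivariate secant methods do [8]. Other ways to save derivatives include adjoint-based updates [9], interpolation of Hessian-vector products [10], and lifted Newton methods for problems with few degrees of freedom [11].

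Limits on the order of iterations with memory go back to [12, 13]. Our lower bounds use the resisting oracle technique, in which the problem is constructed while the method runs [12, 14]. Bounds on matrix-vector products for a single linear system are given in [14, 15]. They do not settle the present question, because an SQP method meets a converging sequence of systems and also learns from the change of its residuals. To our knowledge, neither the threshold (1) nor the optimality of the count in [4] was known.

Section 2 introduces the discretization and the class of methods. Section 3 constructs a method that attains (1), and Section 4 proves the lower bounds. Section 5 evaluates the threshold for some problem sizes, and Section 6 concludes.

## 2. SENSITIVITY DIRECTIONS IN RELAXED MULTIPLE SHOOTING

We use the setting of [4]. An objective is minimized on $[0,m]$ subject to

$$\dot x=f(t,x,z,u,p),\qquad 0=g(t,x,z,u,p),\qquad 0=r(x(0),x(m),p),$$

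where $n_x\ge1$ and the boundary constraint may be absent. On $[i,i+1]$ the control has the constant value $u_i$. The node values of $x$ and $z$ are $s_i$ and $\beta_i$. We write $\alpha_i=(s_i,u_i,p)\in\mathbb R^n$ and $\gamma_i=g(i,s_i,\beta_i,u_i,p)$. Starting from $(s_i,\beta_i)$, the integrator solves

$$\dot x=f(t,x,z,u_i,p),\qquad g(t,x,z,u_i,p)=\vartheta(\gamma_i,t-i) \tag{2}$$

and returns $X_i(\alpha_i,\gamma_i):=x(i+1)$. The relaxation of [4] is $\vartheta(\gamma,\tau)=\gamma(1-\tau)^{b+a/\|\gamma\|}$, with $a>0$, $b\ge1$, and $\vartheta(0,\tau)=0$. All norms are Euclidean or induced by the Euclidean norm.

Let $\alpha$ collect all $s_i$, all $u_i$, and $p$, and let $\beta$ collect the $\beta_i$. The discretized problem is

$$\min_{\alpha,\beta}\ F(\alpha,\beta)\quad\text{subject to}\quad G(\alpha,\beta)=0,\quad s_{i+1}-X_i(\alpha_i,\gamma_i)=0\quad(0\le i<m), \tag{3}$$

where $G$ contains the consistency and boundary conditions. Let $w=(\alpha,\beta,\lambda,\mu)$ be the primal-dual variable. Put $R_iw=(\alpha_i,\mu_i)$ and $\mathcal L(w)=F+\lambda^TG+\sum_i\mu_i^Ts_{i+1}$. With $\gamma_i$ held fixed during differentiation, define

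$$J_i=\frac{\partial X_i}{\partial\alpha_i},\qquad W_i=\frac{\partial^2(\mu_i^TX_i)}{\partial\alpha_i^2},\qquad \Phi_i=\begin{pmatrix}J_i^T\mu_i\\ X_i\end{pmatrix},\qquad M_i=\begin{pmatrix}W_i&J_i^T\\ J_i&0\end{pmatrix}.$$

The method of [4] is the iteration $w\mapsto w-A(w)^{-1}\Phi(w)$ with

$$\Phi=\nabla\mathcal L-\sum_iR_i^T\Phi_i,\qquad A=\nabla^2\mathcal L-\sum_iR_i^TM_iR_i. \tag{4}$$

We call a problem with solution $w^*$ *regular* if $F,f,g,r$ are $C^3$, $\Phi(w^*)=0$, $\partial g/\partial z$ is invertible along the corresponding trajectories, and $A(w^*)$ is invertible. The following lemma is the convergence estimate of [4] in the form that we need.

**Lemma 2.1**
For a regular problem there is a constant $C$ such that, for all $i$ and all $w$ near $w^*$,

$$\|M_i(w)-M_i(w^*)\|+\|A(w)-A(w^*)\|\le C\|w-w^*\|,$$

$$\|w-A(w)^{-1}\Phi(w)-w^*\|\le C\|w-w^*\|^2 .$$

*Proof*
Near the optimal trajectory, the implicit function theorem turns (2) into an ODE whose right-hand side is $C^3$ in $(t,x,u_i,p,\vartheta)$. This ODE and its first two variational equations with respect to $\alpha_i$ have locally Lipschitz right-hand sides. Moreover,

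$$\int_0^1\|\vartheta(\gamma_i,\tau)\|\,d\tau\le\|\gamma_i\|^2/a=O(\|w-w^*\|^2).$$

By Gronwall's lemma, replacing $\gamma_i$ by zero in $X_i$ changes $\Phi_i$ and $M_i$ by $O(\|w-w^*\|^2)$. After this replacement, $M_i$ is $C^1$, and $\Phi$ and $A$ are the gradient and Hessian of a $C^3$ function. Taylor's theorem gives both estimates. □

The vector $\Phi_i$ requires one simulation and one adjoint sweep. A product $M_iv$ is the derivative of this computation in one direction, also called a second-order adjoint [16]. These products are what we count.

**Definition 2.1**
A *method with $d\ge1$ directions* is a deterministic algorithm that knows $F$, $g$, $r$, and a starting point $w^0$, and learns about $f$ only as follows. In iteration $k$, it receives all $\Phi_i(w^k)$ and requests at most $d$ products $M_i(w^k)v$ on each interval $i$. It then chooses $w^{k+1}$. Every choice may depend on all earlier answers. The directions are *prescribed* if those for interval $i$ are fixed before any answer for that interval is received in iteration $k$.

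Integration and arithmetic are exact, and a method that stops is regarded as repeating its last iterate. The method of [4] has $n$ prescribed directions, namely $(e_1,0),\dots,(e_n,0)$, where $e_j$ denotes a coordinate vector.

We define the *r-order* of a run as $\liminf_{k\to\infty}\big(\log^+(1/\|w^k-w^*\|)\big)^{1/k}$. It is at least $2$ under q-quadratic or r-quadratic convergence.

Throughout, we write

$$n=(L-1)d+\nu,\qquad 1\le\nu\le d,\qquad l_j=\lceil(n-j)/d\rceil\quad(0\le j\le d).$$

**Lemma 2.2**
We have $\sum_{j=0}^d2^{-l_j}=(2d+2-\nu)/2^L$. This number is at least $1$ if and only if $n\le N(d)$.

*Proof*
The identity follows from $l_j=L$ for $j<\nu$ and $l_j=L-1$ for $j\ge\nu$. The number $\ell$ in (1) satisfies $d+2\le2^\ell\le2d+2$. Hence $2^L\le2d+2-\nu$ holds for $L<\ell$ and fails for $L>\ell$. For $L=\ell$, it holds exactly when $\nu\le2d+2-2^\ell$, and this bound lies in $[0,d]$. □

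## 3. AN INEXACT SQP METHOD WITH FEW DIRECTIONS

In this section we assume $d<n\le N(d)$. Under quadratic convergence, derivatives that are $l$ iterations old have a fraction $2^{-l}$ of the correct digits of the current iterate. One refinement step based on them gains this fraction. Lemma 2.2 says that the gains of $d+1$ steps add up to a doubling. To achieve this, every direction must both refine the current step and replace the oldest stored information. We enforce this by small displacements of the iterates.

Fix vectors $\bar v_1,\dots,\bar v_n$ with $R_i\bar v_j=(e_j,0)$ for all $i$, and read their indices modulo $n$. The method has $n$ memory slots, also indexed modulo $n$. Slot $j$ holds a vector $v_j$ and the products $M_iR_iv_j$, evaluated at the iterate at which the slot was last filled. On interval $i$, arrange the vectors $R_iv_j$ as the columns of $\binom{Z_1}{Z_2}$ and the stored products as the columns of $\binom{Y_1}{Y_2}$, where $Z_1,Y_1\in\mathbb R^{n\times n}$. Set

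$$\tilde J_i=Y_2Z_1^{-1},\qquad \tilde W_i=(Y_1-\tilde J_i^TZ_2)Z_1^{-1}. \tag{5}$$

The *model matrix* $B$ is $A(w^k)$ from (4) with $J_i,W_i$ replaced by $\tilde J_i,\tilde W_i$.

Choose $\kappa\ge1$ and $\omega\in(0,1)$, and put $\delta_k=\omega^{2^k}/\kappa$ for $k\in\mathbb Z$.

*Start-up.* Stay at $w^0$ for $L$ iterations and fill the slots with $v_j=\bar v_j$. This determines $A(w^0)$. We give all these iterations the index $0$, which does not affect the order of convergence. Set

$$w^1=w^0-A(w^0)^{-1}\Phi(w^0)+\delta_1\bar v_d .$$

*Iteration $k\ge1$.* Put $y_0=w^k$, $c_0=\Phi(w^k)$, $\epsilon_0=\delta_k$, and $\epsilon_{j+1}=\omega^{2^{k-l_j}}\epsilon_j$ for $0\le j\le d$. For $j=0,\dots,d-1$:

1. Form $B$ and set $v=(B^{-1}c_j-\epsilon_{j+1}\bar v_{kd+j+1})/\epsilon_j$.
2. Request $M_i(w^k)R_iv$ on every interval, and store $v$ and the results in slot $kd+j$.
3. Set $y_{j+1}=y_j-\epsilon_jv$ and $c_{j+1}=c_j-\epsilon_jA(w^k)v$.

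Finally, form $B$ once more and set

$$w^{k+1}=y_d-B^{-1}c_d+\delta_{k+1}\bar v_{(k+1)d}.$$

The product $A(w^k)v$ is available from Step 2, so this is a method with $d$ directions.

**Theorem 3.1**
Let $d<n\le N(d)$ and let the problem be regular. There are positive constants $\kappa_0,\omega_0,C$ such that, if $\kappa\ge\kappa_0$, $\omega\le\omega_0$, and $\|w^0-w^*\|\le\delta_0$, the method is well defined, converges to $w^*$, and satisfies

$$\|w^{k+1}-w^*\|\le C\kappa\,\|w^k-w^*\|^2\qquad(k\ge1).$$

*Proof*
Let $\sigma=1/(2\sqrt n)$. The constants $C$ below do not depend on $k$, $\kappa$, or $\omega$. We show by induction that

$$\|w^k-w^*-\delta_k\bar v_{kd}\|\le\sigma\delta_k/4\qquad(k\ge1) \tag{6}$$

and that every stored vector satisfies $\|v_j-\bar v_j\|\le\sigma$. Since $\delta_0^2=\delta_1/\kappa$, Lemma 2.1 gives both statements after the start-up when $\kappa$ is large.

Consider iteration $k$, and let $\hat w=w^k-A(w^k)^{-1}\Phi(w^k)$. Step 3 preserves the identity $c_j=A(w^k)(y_j-\hat w)$. By (6) and Lemma 2.1,

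$$\|\hat w-w^*\|\le C\delta_k^2=(C/\kappa)\,\delta_{k+1}. \tag{7}$$

We claim that

$$\|y_j-\hat w-\epsilon_j\bar v_{kd+j}\|\le\sigma\epsilon_j/2\qquad(0\le j\le d). \tag{8}$$

For $j=0$, this follows from (6) and (7). Suppose that it holds for some $j$.

At this moment, $j$ slots have been filled in iteration $k$. The other $n-j$ slots come from iterations with index at least $k-l_j$. Thus all stored products were evaluated within $C\delta_{k-l_j}$ of $w^*$. By Lemma 2.1,

$$\binom{Y_1}{Y_2}=M_i(w^k)\binom{Z_1}{Z_2}+O(\delta_{k-l_j}).$$

The bound on the stored vectors gives $\|Z_1-I\|\le1/2$ and $\|Z_2\|\le1/2$. Hence (5) yields $\|B-A(w^k)\|\le C\delta_{k-l_j}\le C/\kappa$. For large $\kappa$, the matrix $B$ has a uniformly bounded inverse, and

$$\|y_j-B^{-1}c_j-\hat w\|=\|(I-B^{-1}A(w^k))(y_j-\hat w)\|\le(C/\kappa)\,\epsilon_{j+1}. \tag{9}$$

If $j<d$, then $y_{j+1}=y_j-B^{-1}c_j+\epsilon_{j+1}\bar v_{kd+j+1}$, so (9) gives (8) for $j+1$. The newly stored vector $v=(y_j-y_{j+1})/\epsilon_j$ satisfies

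$$\|v-\bar v_{kd+j}\|\le\sigma/2+C\epsilon_{j+1}/\epsilon_j\le\sigma/2+C\omega^{2^{1-L}}\le\sigma$$

for small $\omega$. This proves (8) and (9) for all $j\le d$.

By Lemma 2.2,

$$\epsilon_{d+1}=\delta_k\,\omega^{2^k\sum_j2^{-l_j}}\le\delta_k\,\omega^{2^k}=\delta_{k+1}.$$

Therefore (7), together with (9) for $j=d$, gives (6) for $k+1$.

Since $\|\bar v_j\|\ge1$, estimate (6) implies $\delta_k/2\le\|w^k-w^*\|\le C\delta_k$. The theorem follows from $\delta_{k+1}=\kappa\delta_k^2$. □

**Remark 3.1**
No problem constants need to be known. Stop if $\Phi(w^0)=0$, and otherwise take $\omega=\|\Phi(w^0)\|^{1/3}$ and $\kappa=1/\omega$. Then $\delta_0=\|\Phi(w^0)\|^{2/3}$, and the hypotheses hold for every $w^0\ne w^*$ close enough to $w^*$. With this choice, the constant in the q-quadratic estimate depends on $w^0$.

## 4. LOWER BOUNDS ON THE NUMBER OF DIRECTIONS

We first hide an arbitrary function of $n$ variables in the dynamics. Let $\Psi$ be the set of compactly supported $\psi\in C^3(\mathbb R^n)$ whose derivatives of orders one, two, and three have norm at most $1/2$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. For $\psi\in\Psi$, the map $T_t(\xi)=\xi+\zeta(t)\psi(\xi)e_1$ is a diffeomorphism of $\mathbb R^n$, and its inverse is $C^3$ in $(t,\xi)$. Take no boundary constraint and

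$$f=\dot\zeta(t)\,\psi\big(T_t^{-1}(x,u,p)\big)\,e_1,\qquad g=z,\qquad F=\tfrac12\|\alpha_0\|^2+\tfrac12\sum_{i\ge1}\|u_i\|^2+e_1^T(s_m-s_0). \tag{10}$$

Then $X_0=s_0+\psi(\alpha_0)e_1$ and $X_i=s_i$ for $i\ge1$. The constraints of (3) have independent gradients. Eliminating them leaves the objective $\phi(\alpha_0)+\frac12\sum_{i\ge1}\|u_i\|^2$, where

$$\phi(\xi)=\tfrac12\|\xi\|^2+\psi(\xi).$$

The spectrum of $\nabla^2\phi$ lies in $[1/2,3/2]$. Thus the problem is regular, and the unique minimizer $y$ of $\phi$ satisfies

$$\tfrac12\|\xi-y\|\le\|\nabla\phi(\xi)\|\le\tfrac32\|\xi-y\|. \tag{11}$$

Call the $\alpha_0$-component $\xi$ of an iterate its *point*. The answers in one iteration depend on $\psi$ only through $\phi(\xi)$, $\nabla\phi(\xi)$, and $d$ products $\nabla^2\phi(\xi)v$. We may assume that the method receives these data. The DAE plays no further role in the proofs, where the letters $p$, $u$, and $z$ denote vectors in $\mathbb R^n$.

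The next lemma limits what a method can achieve within one iteration when the Hessian is uncertain at two different levels.

**Lemma 4.1**
Let $1\le\nu\le d$, and let $P\subset Q\subset\mathbb R^n$ be subspaces with $\dim P=\nu$ and $\dim Q\ge d+1$. Let $K$ be symmetric with spectrum in $[1/2,3/2]$, and let $c\in\mathbb R^n$. Suppose that unit vectors $p\in P$ and $q\in Q$ satisfy

$$q^TK^{-1}P=\{0\},\qquad |p^TK^{-1}c|\ge\sigma,\qquad |q^TK^{-1}c|\ge\sigma$$

for some $\sigma>0$. There are $C,\bar\eta>0$, depending only on $d$, with the following property. For $0<\eta\le\bar\eta$ and any deterministic procedure that requests $d$ matrix-vector products adaptively, there are two matrices $K^\pm=K+E_0^\pm+E_1^\pm$ that produce the same requests and answers and satisfy

$$\|(K^+)^{-1}c-(K^-)^{-1}c\|\ge\sigma\eta^{2d+2-\nu}/C. \tag{12}$$

Here $E_0^\pm$ and $E_1^\pm$ are symmetric, have ranges in $P$ and $Q$, respectively, and satisfy $\|E_0^\pm\|\le C\eta$ and $\|E_1^\pm\|\le C\eta^2$.

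*Proof*
We modify the matrix after each request has been made and before it is answered. Write $K$ for the current matrix and $\langle z,z'\rangle=z^TK^{-1}z'$. Call $z$ normalized if $\langle z,z\rangle=1$. For a subspace $U$, let $\pi(U)$ be the length of the projection of $c$ onto $U$, both taken in this inner product. Let $Q_i$ consist of the vectors in $Q$ that are orthogonal to the first $i$ requests in the Euclidean sense. The symbol $\perp$ always has this Euclidean meaning.

A *move* with a symmetric matrix $E$ replaces $K$ by $K'=K(K+E)^{-1}K$. The new inner product is

$$\langle z,z'\rangle'=\langle z,z'\rangle+(K^{-1}z)^TE\,(K^{-1}z'). \tag{13}$$

If $Ev=0$, then $K'v=Kv$. Hence the range of the symmetric matrix $K'-K$ lies in that of $E$. In particular, a move with range in $Q_i$ preserves the first $i$ answers.

We make at most $d+1$ moves. Each has either size $O(\eta)$ and range in $P$, or size $O(\eta^2)$ and range in $Q$. For small $\bar\eta$, all inner products are then uniformly equivalent and $\|K'-K\|\le C\|E\|$. The resulting matrices therefore have the required form.

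*A basic move.* Suppose that $i$ requests have been answered, $v$ is the next one, and $U\subset Q_i$ has dimension at least two. Choose normalized vectors $u\in U$ and $u'\in U\cap v^\perp$ with $|\langle u,c\rangle|=\pi(U)$ and $\langle u,u'\rangle\ge0$. Put $z=u+u'$ and $E=\pm\tau zz^T$, where $\tau\in\{\eta,\eta^2\}$. Since $\langle u',z\rangle\ge1$, one of the signs gives

$$|\langle u',c\rangle'|\ge|\langle u',c\rangle|+\tau|\langle z,c\rangle|\ge\tau\pi(U).$$

Thus the basic move of size $\tau$ in $U$ achieves $\pi'(U\cap v^\perp)\ge\tau\pi(U)/C$.

*The first $\nu$ requests.* We show that these can be answered so that

$$\pi(Q_\nu)\ge\sigma\eta^\nu/C. \tag{14}$$

After $i$ answers, we aim to have a subspace $P_i\subset P\cap Q_i$ of dimension $\nu-i$ and a normalized $q_i\in Q_i$ with

$$\langle q_i,P_i\rangle=\{0\},\qquad|\langle q_i,c\rangle|\ge\sigma\eta^i/C,\qquad\pi(P_i)\ge\sigma\eta^i/C\ \text{ if }i<\nu. \tag{15}$$

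For $i=0$, this is the hypothesis. For $i=\nu$, it implies (14).

Assume (15) for some $i<\nu$, and let $v$ be the next request. Choose $P_{i+1}\subset P_i\cap v^\perp$ of dimension $\nu-i-1$ and a normalized $u\in P_i$ with $\langle u,P_{i+1}\rangle=\{0\}$. Then $\pi(P_i)^2=\pi(P_{i+1})^2+\langle u,c\rangle^2$.

*Case 1:* $|\langle u,c\rangle|\ge\pi(P_i)/2$. Choose a normalized $z\in P_{i+1}$ and make the move

$$E=\tau_1(uz^T+zu^T)+(\tau_1^2+\tau_2)uu^T,\qquad\tau_1,\tau_2\in\{\eta,-\eta\}.$$

If $P_{i+1}=\{0\}$, take $z=0$ and $\tau_1=0$ instead. Choose $b_1,b_2$ with $b_1^2+b_2^2=1$ and $v^T(b_1q_i+b_2u)=0$. Then $q'=b_1q_i+b_2(u-\tau_1z)$ lies in $Q_{i+1}$. Formula (13) gives $\langle q',P_{i+1}\rangle'=\{0\}$ and

$$\langle z,c\rangle'=\langle z,c\rangle+\tau_1\langle u,c\rangle,\qquad\langle q',c\rangle'=b_1\langle q_i,c\rangle+b_2(1+\tau_2)\langle u,c\rangle.$$

If $z\ne0$, one sign of $\tau_1$ gives $|\langle z,c\rangle'|\ge\eta|\langle u,c\rangle|$. One sign of $\tau_2$ gives

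$$|\langle q',c\rangle'|=|b_1\langle q_i,c\rangle+b_2\langle u,c\rangle|+\eta|b_2\langle u,c\rangle|\ge\eta\max\{|b_1\langle q_i,c\rangle|,|b_2\langle u,c\rangle|\}.$$

Normalizing $q'$, we obtain (15) for $i+1$.

*Case 2:* $|\langle u,c\rangle|<\pi(P_i)/2$. Then $\pi(P_{i+1})\ge\pi(P_i)/2>0$, so $i+1\le\nu-1$. We answer without a move and no longer maintain (15). For each request $k=i+2,\dots,\nu-1$, we use the basic move of size $\eta$ in $P\cap Q_{k-1}$, which has dimension at least two. This gives $\pi(P\cap Q_{\nu-1})\ge\sigma\eta^{\nu-2}/C$. For request $\nu$, the basic move of size $\eta^2$ in $Q_{\nu-1}$ yields (14).

*The remaining requests.* For $i=\nu,\dots,d-1$, use the basic move of size $\eta^2$ in $Q_i$, whose dimension is at least $d+1-i\ge2$. We obtain $\pi(Q_d)\ge\sigma\eta^{2d-\nu}/C$.

Let $K^-$ be the current matrix, and let the normalized vector $u\in Q_d$ attain $\pi(Q_d)$. Let $K^+$ result from the further move $E=\eta^2uu^T$. This preserves all answers and changes $K^{-1}c$ by $\eta^2\langle u,c\rangle K^{-1}u$, which proves (12). □

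We now pass to several consecutive iterations. The difficulty is that function values and gradients at earlier iterates also carry information about the Hessian. Step 3 of the next proof shows that, for a method of order close to two, they add essentially nothing to the requested products.

**Proposition 4.1**
Consider a method with $d$ directions, and assume one of the following:

- (A) $n>N(d)$;
- (B) $n>d$, and the directions are prescribed.

Then there are $\theta\in(1,2)$ and $\varepsilon,\bar\rho>0$ with the following property. Let $2\psi\in\Psi$, let $y^0$ minimize the corresponding $\phi$, and let $0<\rho\le\bar\rho$. Suppose that a run has completed finitely many iterations, possibly none, whose points have distance at least $\rho$ from $y^0$. Call $h\in C^\infty$ *admissible* if it is supported in the ball of radius $\rho/2$ about $y^0$ and $\|D^3h\|\le\rho^\varepsilon$ everywhere.

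Then, for some admissible $h$ and some $j\ge1$, the next $j$ points of the run on $\psi+h$ have distance at least $\rho^{\theta^j}$ from the minimizer $y(h)$ of $\phi+h$. In case (A), $\theta$ depends only on $n$ and $d$. In case (B), any $\theta\in(\sqrt3,2)$ can be used.

*Proof*
We always take $\bar\rho$ sufficiently small after $\varepsilon$ has been fixed. An admissible $h$ does not affect the completed iterations. It satisfies $\psi+h\in\Psi$ and $\|\nabla h\|\le\rho^{2+\varepsilon}$, so (11) gives

$$\|y(h)-y^0\|\le\rho^2. \tag{16}$$

Let $\xi_1,\xi_2,\dots$ be the next points, and let $V_i$ be the span of the directions requested at $\xi_i$. These may depend on $h$. Suppose that the assertion fails, so that

$$\min_{1\le i\le j}\|\xi_i-y(h)\|<\rho^{\theta^j}\qquad\text{for all admissible }h\text{ and all }j\ge1. \tag{17}$$

Let $\chi_{y,\Delta}$ be a smooth cutoff that equals one within distance $\Delta/8$ of $y$, vanishes beyond distance $\Delta/4$, and satisfies $\|D^k\chi_{y,\Delta}\|\le C\Delta^{-k}$ for $k\le3$. If $y=y(h)$, $\Delta\le\rho$, and $\|y'-y\|\le\rho^{3\varepsilon}\Delta^2$, then adding

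$$-\chi_{y,\Delta}(\xi)\,\nabla(\phi+h)(y')^T(\xi-y) \tag{18}$$

to $h$ moves the minimizer to $y'$. By (11), the third derivative of (18) is at most $C\rho^{3\varepsilon}\le\rho^{2\varepsilon}$.

**Case (B).** Choose $\varepsilon$ with $3+6\varepsilon<\theta^2$. Both $\xi_1$ and $V_1$ are independent of $h$, and $\|\xi_1-y^0\|<\rho^\theta$ by (17). Take a unit vector $u\perp V_1$. Using (18) with $h=0$ and $\Delta=\rho$, we find $h_1$ with $|u^T(y(h_1)-\xi_1)|\ge\rho^{2+3\varepsilon}$. The function

$$h_2=h_1+\tfrac12\rho^{1+3\varepsilon}\chi_{\xi_1,\rho}(\xi)\,\big(u^T(\xi-\xi_1)\big)^2$$

is admissible and gives the same answers at $\xi_1$, hence the same $\xi_2$. By (11), both minimizers have distance at least $\rho^{2+3\varepsilon}/3$ from $\xi_1$. By (17), both therefore lie within $\rho^{\theta^2}$ of $\xi_2$.

However, the gradient of $\phi+h_2$ at $y(h_1)$ has norm at least $\rho^{3+6\varepsilon}$. Thus $\|y(h_1)-y(h_2)\|\ge\frac23\rho^{3+6\varepsilon}$, a contradiction.

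**Case (A).** Here $L\ge2$. Put $\theta=2-\varepsilon$ and $\rho_i=\rho^{2^i}$. We write $S\lesssim S'$ if $S\le\rho^{-C\varepsilon}S'$ with $C$ depending only on $n$ and $d$, and $S\asymp S'$ if the relation holds in both directions. Only finitely many such constants occur, and none depends on $\varepsilon$. We fix $\varepsilon$ so small that $C\varepsilon<1/4$ for all of them. Constant factors are absorbed by decreasing $\bar\rho$. Note that $\rho^{\theta^j}\lesssim\rho_j$ for $j\le L+1$.

Starting from $h_0=0$, we construct $h_1,\dots,h_L$ such that the run on $\psi+h_j$ satisfies, for $0\le l<i\le j$,

$$\|\xi_i-y(h_j)\|\asymp\rho_i, \tag{19}$$

$$\operatorname{dist}\big(\xi_i-y(h_j),\,V_{l+1}+\dots+V_i\big)\lesssim\rho_{i+1}/\rho_l. \tag{20}$$

Let $\Delta_i$ be the distance of $\xi_i$ from the current minimizer, and put $\Delta_0=\rho$. Under (19), successive ratios $\Delta_{i+1}/\Delta_i$ are at most $\rho^{1/2}$. Every perturbation below is a sum of at most $L+2$ terms with third derivatives bounded by $\rho^{2\varepsilon}$. By (16) and (19), their supports lie within $\rho/2$ of $y^0$. All of them are therefore admissible.

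*Step 1: placing the minimizer.* Suppose that $h_{j-1}$ has been constructed, and let $y=y(h_{j-1})$. By (19), the minimum in (17) can only be attained at $i=j$. Hence $\|\xi_j-y\|\lesssim\rho_j$.

Define $h_j$ by adding (18) with $\Delta=\Delta_{j-1}$. The added term vanishes near $\xi_1,\dots,\xi_{j-1}$ and is affine near $\xi_j$. It therefore changes neither the earlier answers, nor $\xi_j$, nor the Hessian at $\xi_j$.

The new minimizer $y'$ can be chosen freely in a ball of radius $\asymp\rho_j$ about $y$. Two slabs of sufficiently small relative width cannot cover a ball. Thus, for any two given unit vectors $p$ and $q$, we can arrange

$$|p^T(\xi_j-y')|\gtrsim\rho_j,\qquad|q^T(\xi_j-y')|\gtrsim\rho_j. \tag{21}$$

For $j<L$ these vectors are arbitrary, and for $j=L$ they are specified in Step 4. Now (19) holds for $i\le j$. Since $\|y'-y\|\lesssim\rho_j$, estimate (20) remains true for $i<j$.

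*Step 2: changing the Hessian without changing earlier answers.* Let $0\le l<j$, and let $E$ be symmetric and vanish on $V_{l+1}+\dots+V_{j-1}$. Put $\varphi(\xi)=\frac12(\xi-\xi_j)^TE(\xi-\xi_j)$ and

$$h_{l,E}=\chi_{\xi_j,\Delta_l}\,\varphi-\sum_{l<i<j}\chi_{\xi_i,\Delta_i}\,\big[\varphi(\xi_i)+\nabla\varphi(\xi_i)^T(\xi-\xi_i)\big].$$

By the separation of the $\Delta_i$, this function vanishes near $\xi_1,\dots,\xi_l$ and equals $\varphi$ near $\xi_j$ and near $y(h_j)$. At $\xi_i$ with $l<i<j$, its value and gradient are zero, and its Hessian $E$ vanishes on $V_i$. Adding it therefore preserves all answers before iteration $j$, as well as the value and gradient at $\xi_j$.

For $l<i<j$, estimate (20) and $\Delta_j\lesssim\rho_{i+1}$ give $\|E(\xi_i-\xi_j)\|\lesssim\|E\|\rho_{i+1}/\rho_l$. Also $|\varphi(\xi_i)|\le\Delta_i\|E(\xi_i-\xi_j)\|$ and $\Delta_i^2\asymp\rho_{i+1}$. Consequently,

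$$\|D^3h_{l,E}\|\le C\,\frac{\|E\|}{\Delta_l}+C\sum_{l<i<j}\frac{\|E(\xi_i-\xi_j)\|}{\Delta_i^2}\lesssim\frac{\|E\|}{\rho_l}. \tag{22}$$

Let $h$ be admissible and equal to $h_j$ plus at most two such functions. The gradient at $\xi_j$ is unchanged, so (11) shows that (19) also holds with $y(h)$. By (17), the run on $\psi+h$ satisfies

$$\|\xi_{j+1}-y(h)\|\lesssim\rho_{j+1}. \tag{23}$$

*Step 3: proof of (20) for $i=j$.* Let $u$ be any unit vector orthogonal to $V_{l+1}+\dots+V_j$, and put $E=\tau uu^T$. By (22), we can choose $\tau\asymp\rho_l$ such that $\|D^3h_{l,E}\|\le\rho^{2\varepsilon}$.

The functions $h_j$ and $h=h_j+h_{l,E}$ give the same answers in iteration $j$ as well, so they lead to the same $\xi_{j+1}$. By (23), $\|y(h)-y(h_j)\|\lesssim\rho_{j+1}$. The gradient of $\phi+h$ at $y(h_j)$ is $E(y(h_j)-\xi_j)$. Hence (11) gives

$$\tau\,|u^T(y(h_j)-\xi_j)|\lesssim\rho_{j+1}.$$

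This proves (20) and completes the induction.

*Step 4: the contradiction in iteration $L$.* Choose a $\nu$-dimensional subspace $P\subset(V_1+\dots+V_{L-1})^\perp$. Let $Q=(V_2+\dots+V_{L-1})^\perp$, which is $\mathbb R^n$ if $L=2$. Then $P\subset Q$ and $\dim Q\ge\nu+d$. Let $K$ and $c$ be the Hessian and gradient of $\phi+h_L$ at $\xi_L$.

By Step 1, the objects $P$, $Q$, and $K$ do not depend on the last choice of $y'$. In (21) for $j=L$, we may therefore use unit vectors $p\in P$ and $q\in Q$ with $q^TK^{-1}P=\{0\}$. Since $\|c\|\asymp\rho_L$ and

$$K^{-1}c=\xi_L-y(h_L)+O(\|c\|^2),$$

Lemma 4.1 applies to the requests in iteration $L$ with $\sigma\asymp\rho_L$.

We have $\rho_0=\rho$ and $\rho_1=\rho^2$. By (22), we can choose $\eta\asymp\rho$ so that both added terms in

$$h^\pm=h_L+h_{0,E_0^\pm}+h_{1,E_1^\pm}$$

have third derivatives at most $\rho^{2\varepsilon}$. The functions $\phi+h^\pm$ have Hessians $K^\pm$ at $\xi_L$ and give identical answers through iteration $L$. Thus (23) yields $\|y(h^+)-y(h^-)\|\lesssim\rho_L^2$.

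On the other hand, $y(h^\pm)=\xi_L-(K^\pm)^{-1}c+O(\|c\|^2)$. Together with (12), this gives $\rho_L\,\rho^{2d+2-\nu}\lesssim\rho_L^2$, that is,

$$\rho^{2d+2-\nu}\lesssim\rho^{2^L}.$$

By Lemma 2.2, $2d+2-\nu\le2^L-1$. Hence $1\lesssim\rho$, a contradiction. □

To rule out local quadratic convergence, we need a single problem with bad starting points in every neighborhood of its solution.

**Theorem 4.1**
Fix $n_x\ge1$, $n_z,n_u,n_p\ge0$, and $m\ge1$. Consider a method with $d$ directions that satisfies (A) or (B), and let $\theta<2$ be as in Proposition 4.1. Then there is a regular problem of the form (10) on which the method has r-order at most $\theta$ for a dense set of starting points.

*Proof*
List a countable dense set of starting points so that each occurs infinitely often. We maintain a function $\psi$, a radius $\rho$, and finite initial segments of finitely many runs. All points of these segments have distance at least $\rho$ from the current minimizer. Begin with no segments, $\psi=0$, and $\rho\le\min\{\bar\rho,1/4\}$ so small that

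$$\rho^{\theta-1}\le1/2,\qquad\sum_{k\ge0}\rho^{\varepsilon\theta^k}\le1/4 .$$

An application of Proposition 4.1 extends one run by $j$ iterations and replaces $(\psi,\rho)$ by $(\psi+h,\rho^{\theta^j})$. It leaves all recorded answers unchanged. By (16), the previously recorded points have distance at least $\rho-\rho^2\ge\rho^{\theta^j}$ from the new minimizer. The bound on the series ensures that $2\psi\in\Psi$ throughout.

At stage $i$, extend the run from the $i$th starting point until its last index $k$ satisfies

$$k\ge i,\qquad\log(2/\rho)\le(\theta+1/i)^k .$$

This is possible because each added iteration multiplies $\log(1/\rho)$ by $\theta$.

The sum of all perturbations converges in $C^3$ to some $\psi\in\Psi$, which reproduces all recorded answers. By (16), the total movement of the minimizer after a stage with radius $\rho$ is at most $2\rho^2\le\rho/2$. For the limiting problem, the iterate reached at stage $i$ therefore satisfies

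$$\|w^k-w^*\|\ge\rho/2\ge\exp\big(-(\theta+1/i)^k\big).$$

Each listed run is treated at infinitely many stages, so its r-order is at most $\theta$. □

Combining Theorem 4.1 with Lemma 2.1, Theorem 3.1, and Remark 3.1 gives the announced characterization.

**Corollary 4.1**
Fix the dimensions as in Theorem 4.1. A method with $d$ directions that converges locally q-quadratically on every regular problem exists if and only if $n\le N(d)$. Such a method with prescribed directions exists if and only if $n\le d$. Both statements also hold for r-quadratic convergence.

**Remark 4.1**

(*i*) The lower bounds remain valid if the full Jacobians $J_i$ and all sensitivities with respect to the $\gamma_i$ are free. For (10), the former are determined by $\nabla\phi$ and the latter vanish.

(*ii*) They also cover purely forward implementations that return first and second derivatives of $X_i$ along the span of $d$ directions. For (10), these are determined by the data given to the method above. The method of Section 3, in contrast, does use adjoints.

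(*iii*) The initial state need not be free if $(m-1)n_u\ge n_x$. Impose $x(0)=0$, and choose known linear dynamics on the first $m-1$ intervals so that $s_{m-1}$ consists of the first $n_x$ entries of $(u_0,\dots,u_{m-2})$. Hide $\psi$ in the last interval and take $F=\frac12\|p\|^2+\frac12\sum_i\|u_i\|^2+e_1^T(s_m-s_{m-1})$. The reduced objective is $\phi(\alpha_{m-1})$ plus half the squared norm of the remaining controls, and the same proofs apply.

## 5. EXAMPLES

Table I lists some values of the threshold. Since $N(d)=d\log_2d+O(d)$, choosing directions adaptively saves a factor asymptotic to $\log_2n$.

Table I. The largest $n$ for which $d$ directions allow quadratic convergence on all regular problems.

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 | 18 | 19 | 100 |
|---|---|---|---|---|---|---|---|---|---|
| prescribed | 1 | 2 | 3 | 4 | 5 | 10 | 18 | 19 | 100 |
| adaptive | 1 | 4 | 6 | 10 | 14 | 36 | 78 | 84 | 674 |

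The toy problem in [4] has $n=2$. For this size, the two directions used there are optimal in the worst case, even among adaptive methods.

The distillation column in [4] has 82 differential states, 122 algebraic states, and 2 controls, so $n=84=N(19)$. Full-space SQP needs 206 directions, partially reduced SQP needs 85, and the method of [4] needs 84. For the class of regular problems with these dimensions, 19 adaptive directions suffice and 18 do not. A particular problem may need fewer. For instance, the column problem itself has a fixed initial state and only six shooting intervals, a structure that lifted Newton methods [11] can exploit.

## 6. CONCLUSIONS AND OUTLOOK

For regular problems with $C^3$ data and the methods of Definition 2.1, we have determined the exact number of sensitivity directions that quadratic convergence requires. With prescribed directions, the count $n_x+n_u+n_p$ of Houska and Diehl cannot be lowered. With adaptive directions, the optimal count is the least $d$ with $N(d)\ge n_x+n_u+n_p$.

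The method of Section 3 serves to show that this threshold is attained. Its directions are computed sequentially, and we make no claim about its running time or its behavior in floating-point arithmetic. The lower bounds use examples that are only guaranteed to be $C^3$, so the exact thresholds for smoother data may differ. The best attainable order below two for $n>N(d)$ also remains to be determined.
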